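# FROM DISCRETE TO CONTINUOUS WARDROP EQUILIBRIA WITHOUT ENERGY BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baillon and Carlier found the Γ-limit of the dual Wardrop problem on fine planar grids when the dual cost has growth exponent $p>2$. This excludes affine and steeper travel times, for which the discrete energies may blow up. We prove that in the plane, for every $p>1$, the dual functionals minus their minima Γ-converge for the convergence in measure. The marginals of the limit demand must have finite energy, which is automatic if $p>2$, but the discrete demands need only converge weakly. The same holds on $d$-dimensional grids if $p>d-1$. For strictly increasing travel times of power growth we also treat all $d\ge2$, all $p>1$ and all demands, point sources included. The equilibrium flows then converge strongly, along subsequences, to a continuous equilibrium of possibly infinite energy, whose paths are shortest away from their endpoints.

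*Key words and phrases.* Wardrop equilibria, traffic congestion, Γ-convergence, measure data.

## 1. Introduction

A flow on a congested network is a Wardrop equilibrium [17] if each traveller follows a quickest route for the travel times that the flow creates. Equilibria minimize a convex energy [5], and their travel times minimize a dual functional $J^\varepsilon$. Baillon and Carlier [4] proved that, on a planar grid of mesh $\varepsilon\to0$, $J^\varepsilon$ Γ-converges to the dual $J$ of an anisotropic form of the model of Carlier, Jimenez and Santambrogio [9]. Hatchi [14] extended this to general networks in $\mathbb R^d$.

If travel times grow like $m^{q-1}$ with the flow $m$, both papers require $p:=q/(q-1)>d$, so as to apply Morrey's inequality. This leaves out the usual laws of road traffic, which are affine ($p=2$) or quartic ($p=5/4$). For $p\le d$, a point source has infinite energy, and even for a smooth limit demand one may have $\min J^\varepsilon\to-\infty$. Measure data are allowed in the homogenization theorem of [12], but its energies have linear growth.

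We show here that one can pass to the limit on cartesian grids with no bound on the energy. The discrete demands are only assumed to converge weakly. If $p>d-1$, which is no restriction in the plane, and if the marginals of the limit demand have finite energy, then $J^\varepsilon-\min J^\varepsilon$ Γ-converges in measure to $J-\min J$. Concentration of the demand thus affects only an additive constant. The proof rests on a compactness theorem for strictly increasing travel times, valid for all $d$, all $p>1$ and all demands. It also gives the existence of continuous equilibria when every routing has infinite energy. In that generality we do not prove uniqueness of the limit, which is a recent result even for scalar equations with measure data [18].

Our estimates are modelled on those for such equations [6, 7]. With many origins and destinations there is no scalar potential to truncate. Its level sets are replaced by balls of the congested metric: a shortest path spends a time at most $2t$ in a ball of radius $t$. We also borrow maximal function truncation [1, 13], pencils of curves [16], exceptional families of curves [2, 11], and the use of a div-curl inequality for Young measures [10]. Deducing the convergence of convex functionals, up to constants, from that of perturbed minimizers is in the spirit of Attouch's theorem [3].

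Section 2 describes the discrete model and section 3 states the results. Compactness is proved in section 4. Section 5 identifies continuous equilibria as minimizers, and section 6 derives the Γ-convergence.

## 2. The discrete model

### 2.1. Setting and equilibria

**Network:** Let $d\ge2$, let $\Omega\subset\mathbb R^d$ be a smooth bounded domain, and let $\Omega_\varepsilon:=\varepsilon\mathbb Z^d\cap\overline\Omega$, with $\varepsilon$ small. Denote by $v_1,\dots,v_{2d}$ the basis vectors and their opposites. An arc $e=(x,i)$ goes from $x\in\Omega_\varepsilon$ to $x+\varepsilon v_i\in\Omega_\varepsilon$, and $\bar e$ is the reverse arc.

Functions of nodes or arcs are viewed as scalar or $\mathbb R^{2d}$-valued step functions on the cubes $x+\varepsilon[-\frac12,\frac12)^d$. They are extended by zero, as are functions on $\Omega$. Accordingly each node or arc has measure $\varepsilon^d$. For $\mathbb R^{2d}$-valued $f$ we write $|f|=\sum_i|f_i|$ and
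$$\int_\varepsilon F(f):=\varepsilon^d\sum_{e=(x,i)}F_i(x,f(e)),\qquad \int F(f):=\sum_i\int_\Omega F_i(x,f_i(x))\,dx .$$

**Congestion:** Fix conjugate exponents $p,q\in(1,\infty)$. Throughout, $g_i:\overline\Omega\times\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing in its second variable, and
$$\lambda m^{q-1}-\Lambda\le g_i(x,m)\le\Lambda(1+m^{q-1})\tag{2.1}$$
for some $\lambda,\Lambda>0$. In particular,
$$\xi^p+m^q\le C(1+\xi m)\quad\text{when }\xi=g_i(x,m).\tag{2.2}$$

**Equilibria:** The demand is a probability $\gamma^\varepsilon$ on $\Omega_\varepsilon^2$. A routing is a probability $Q^\varepsilon$ on loop-free paths whose pair of endpoints has law $\gamma^\varepsilon$. Its flow and its metric are
$$m^\varepsilon(e):=\varepsilon^{1-d}Q^\varepsilon(\{\sigma:e\subset\sigma\}),\qquad \xi^\varepsilon(x,i):=g_i(x,m^\varepsilon(x,i)).$$
For $\zeta\ge0$, let $c^\varepsilon_\zeta(x,y)$ be the least travel time $\sum_{e\subset\sigma}\varepsilon\zeta(e)$ of a path from $x$ to $y$. The routing is an *equilibrium* if it only charges shortest paths for $\xi^\varepsilon$. For $d=2$ this is the model of [4], with unit total mass and flows counted per unit length.

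### 2.2. Variational characterization

Let $G_i(x,m):=\int_0^mg_i(x,\cdot)$ and $H_i(x,\xi):=\sup_{m\ge0}\{m\xi-G_i(x,m)\}$. Then (2.1) is equivalent to the two-sided $p$-growth of $H$ assumed in [4]. Equilibria are the routings that minimize $\int_\varepsilon G(m^\varepsilon)$, see [5]. We call the minimum $\mathcal B^\varepsilon(g)$. The dual functional is
$$J^\varepsilon(\zeta):=\int_\varepsilon H(\zeta)-\int c^\varepsilon_\zeta\,d\gamma^\varepsilon .$$
For every $\zeta\ge0$ and the flow $m$ of any routing,
$$J^\varepsilon(\zeta)\ge\int_\varepsilon\big(H(\zeta)-\zeta m\big)\ge-\int_\varepsilon G(m),\tag{2.3}$$
with equalities at equilibrium. Hence $\min J^\varepsilon=-\mathcal B^\varepsilon(g)$.

### 2.3. Two geometric lemmas

A *curve* is a Lipschitz map $\omega:[0,1]\to\overline\Omega$, and $\int_\omega f$ is the integral with respect to arclength.

**Lemma 2.1.** *Any $x,y\in\overline\Omega$ are joined by a random curve such that, for all Borel $f\ge0$,*
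$$\mathbb E\int_\omega f\le C\int_{\Omega\cap B(x,C|x-y|)}f(z)\big(|z-x|^{1-d}+|z-y|^{1-d}\big)\,dz .$$

*Proof.* As $\Omega$ is smooth, some $C|x-y|$-Lipschitz curve $\omega_0$ from $x$ to $y$ satisfies $\operatorname{dist}(\omega_0(s),\partial\Omega)\ge h(s):=c|x-y|\min(s,1-s)$. Take $\omega=\omega_0+hZ$ with $Z$ uniform in the unit ball. For $s\le\frac12$, the law of $\omega(s)$ has density at most $C(s|x-y|)^{-d}$ and support in $B(x,Cs|x-y|)$. Integrate in $s$, and argue symmetrically for $s\ge\frac12$. □

Fix a smooth vector field $X$ equal to a large multiple of the inner normal near $\partial\Omega$. Then $B(x+rX(x),2\sqrt d\,r)\subset\Omega$ for all $x\in\overline\Omega$ and small $r$.

For a step function $f$, let $Mf$ be the restriction to the nodes of the Hardy–Littlewood maximal function of $|f|$. Its value at a node is at most $C$ times the maximal function at any point of the node's cube, so $\|Mf\|_p\le C\|f\|_p$. We write $|\nabla^\varepsilon u|\le f$ if $u$ varies by at most $\varepsilon f(e)$ along each arc $e$.

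**Lemma 2.2.** *The network is connected. If $|\nabla^\varepsilon u|\le f$, then:*

(a) *$|u(x)-u(y)|\le C|x-y|(Mf(x)+Mf(y))$ for all nodes $x,y$;*

(b) *$\inf_{\kappa\in\mathbb R}\|u-\kappa\|_\beta\le C_\beta\|f\|_p$ if $p\le\beta<\infty$ and $1/\beta\ge1/p-1/d$;*

(c) *if $u$ and $f$ stay bounded in $L^p$ as $\varepsilon\to0$, a subsequence of $u$ converges in $L^p_{\rm loc}(\Omega)$ to an element of $W^{1,p}(\Omega)$.*

*Proof.* At each boundary point, some $v_i$ has inner product at least $1/\sqrt d$ with the inner normal. By first walking in that direction, one joins any two nodes at distance at most $K\varepsilon$ by at most $C(K)$ arcs. Connectedness follows.

For $z\in\overline\Omega$, let $\tilde u(z)$ be the multilinear interpolant of $u$ evaluated at $z+\varepsilon X(z)$. Let $f^\sharp(z)$ be the sum of $f$ over the arcs within distance $C_0\varepsilon$ of $z$, with $C_0$ large. Then $|\nabla\tilde u|\le Cf^\sharp$, and $|\tilde u(z)-u(x)|\le C\varepsilon f^\sharp(z)$ when $|z-x|\le\sqrt d\,\varepsilon$.

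At a node, $f^\sharp(x)\le CMf(x)$ and $\int_{B(x,r)}f^\sharp(z)|z-x|^{1-d}dz\le CrMf(x)$. So Lemma 2.1 gives (a). Since $\|\varepsilon f^\sharp\|_\beta\le C\varepsilon^{1+d/\beta-d/p}\|f\|_p$, the Sobolev–Poincaré and Rellich theorems for $\tilde u$ give (b) and (c). □

## 3. The Γ-convergence result

### 3.1. Assumptions

Our only assumption on the discrete demands is
$$\gamma^\varepsilon\to\gamma\quad\text{weakly star on }\overline\Omega\times\overline\Omega.\tag{3.1}$$
Let $\mu$ be the sum of the two marginals of $\gamma$, and write $\mathcal R\nu(z):=\int|z-x|^{1-d}d\nu(x)$. Some statements also require the finite energy condition
$$\mathcal R\mu\in L^q(\Omega).\tag{3.2}$$
It always holds if $p>d$. For $p\le d$, a dyadic decomposition shows that it holds if $\mu(B(x,r))\le Cr^\kappa$ for some $\kappa>d-p$. For the role of such conditions when only the marginals are prescribed, see [8].

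### 3.2. The limit functional and continuous equilibria

Let $\Phi(v):=((v\cdot v_i)_+)_i$ and $L_\zeta(\omega):=\int_0^1\zeta(\omega)\cdot\Phi(\dot\omega)\,ds$. Let $\mathcal Q(\gamma)$ be the set of probabilities on curves whose pair of endpoints has law $\gamma$. The flow of $Q$ is the vector measure given by $\int\zeta\cdot dm^Q=\int L_\zeta\,dQ$. Set $\mathcal Q^q(\gamma):=\{Q\in\mathcal Q(\gamma):m^Q\in L^q\}$ and
$$\mathcal B(g):=\inf_{Q\in\mathcal Q^q(\gamma)}\int G(m^Q),\qquad I_1(\zeta):=\inf_{Q\in\mathcal Q^q(\gamma)}\int\zeta\cdot m^Q .$$
We define
$$J(\zeta):=\int H(\zeta)-I_1(\zeta)\quad\text{for }\zeta\in L^p_+:=L^p(\Omega,\mathbb R^{2d}_+),$$
and $J(\zeta):=+\infty$ for the other measurable $\zeta:\Omega\to\mathbb R_+^{2d}$. For $d=2<p$ this is the functional of [4], by [9, Proposition 3.9] as adapted in the proof of [4, Theorem 5.1]. We shall not use this fact.

Leaving a point source may take infinite time, so we impose Wardrop's condition away from the endpoints. An *inner arc* of $\sigma$ is a restriction $\sigma|_{[s,s']}$ such that $\sigma$ is constant neither on $[0,s]$ nor on $[s',1]$.

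**Definition 3.1.** *Let $Q\in\mathcal Q(\gamma)$ with $m^Q\in L^1$, and let $\xi$ be a Borel representative of $g(\cdot,m^Q)$. We call $Q$ a continuous Wardrop equilibrium if there is a Borel function $\rho:\overline\Omega\to[0,\infty]$ in $L^p$ such that, calling $\omega$ admissible when $\int_\omega\rho<\infty$:*

1. *$\int_\omega|\xi|<\infty$ for every admissible $\omega$;*
2. *for $Q$-a.e. $\sigma$, every inner arc of $\sigma$ is admissible and minimizes $L_\xi$ among the admissible curves with the same endpoints.*

The representative is irrelevant, since $\rho$ may be made infinite on a null set. The excluded curves have zero $p$-modulus [11]. By Hölder's inequality, they are negligible for every measure on curves whose flow is in $L^q$.

### 3.3. Statements

**Theorem 3.2.** *Assume (2.1), (3.1), (3.2) and $p>d-1$. Then $J$ attains a finite minimum, and $J^\varepsilon-\min J^\varepsilon$ Γ-converges to $J-\min J$ for the convergence in measure. More precisely:*

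1. *if $\zeta^\varepsilon\to\zeta$ in measure, or weakly in $L^p$, then*
$$\liminf_{\varepsilon\to0}\big(J^\varepsilon(\zeta^\varepsilon)-\min J^\varepsilon\big)\ge J(\zeta)-\min J;$$
2. *every $\zeta\in L^p_+$ is the limit in measure of a family $\zeta^\varepsilon$ with*
$$\limsup_{\varepsilon\to0}\big(J^\varepsilon(\zeta^\varepsilon)-\min J^\varepsilon\big)\le J(\zeta)-\min J.$$

The next theorem needs neither (3.2) nor $p>d-1$. Discrete paths are parametrized on $[0,1]$ at constant speed, and $\alpha_*:=\min(q,\frac d{d-1})$.

**Theorem 3.3.** *Assume (2.1), with any $p>1$, and let $Q^\varepsilon$ be discrete equilibria.*

1. *For $1\le\alpha<\alpha_*$, $\|m^\varepsilon\|_\alpha\le C(\Omega,p,\lambda,\Lambda,\alpha)$. If $p<d$, then also $|\{m^\varepsilon>K\}|\le CK^{-d/(d-1)}$ for all $K>0$.*
2. *Assume moreover (3.1), and that each $g_i(x,\cdot)$ is strictly increasing. Then every sequence $\varepsilon\to0$ has a subsequence along which $Q^\varepsilon$ converges weakly to a continuous Wardrop equilibrium $Q\in\mathcal Q(\gamma)$, $m^\varepsilon\to m^Q$ strongly in $L^\alpha$ for $\alpha<\alpha_*$, and $\xi^\varepsilon\to g(\cdot,m^Q)$ in measure.*

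**Corollary 3.4.** *Under the assumptions of Theorem 3.2, let each $g_i(x,\cdot)$ be strictly increasing. Then $\mathcal B(g)$ is attained by a unique flow $m\in L^q$, and $\xi:=g(\cdot,m)$ minimizes $J$. The whole family of equilibria satisfies $m^\varepsilon\to m$ in $L^\alpha$ for $\alpha<\alpha_*$, and $\xi^\varepsilon\to\xi$ in measure.*

**Remark 3.5.** For $p\le d$ the minima must be subtracted, whatever $\gamma$ is. Take any approximation of $\gamma$ and reassign a fraction $\theta_\varepsilon:=|\log\varepsilon|^{-1/(2q)}$ of its mass to one pair of nodes at distance at least $c>0$. Then (3.1) still holds. For each $j\le c'/\varepsilon$, this mass leaves the box of radius $j\varepsilon$ around its origin through at most $Cj^{d-1}$ arcs. By Jensen's inequality,
$$\|m^\varepsilon\|_q^q\ge c\,\theta_\varepsilon^q\,\varepsilon^{d-(d-1)q}\sum_{1\le j\le c'/\varepsilon}j^{(d-1)(1-q)}\ge c\,|\log\varepsilon|^{1/2}.$$
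Thus $\min J^\varepsilon\to-\infty$, and the equilibrium metrics are unbounded in $L^p$. They cannot converge in the weak $L^p$ sense of [4].

## 4. Compactness of discrete equilibria

This section proves Theorem 3.3.

### 4.1. A priori estimates

We fix an equilibrium and drop the superscript $\varepsilon$. Let $\hat\xi(e):=\max(\xi(e),\xi(\bar e))$ and $D:=c_{\hat\xi}$. Then $D$ is a symmetric pseudodistance and $c_\xi\le D$. Given a node $o$, let $U:=D(o,\cdot)$, and let $U_e$ be the smaller value of $U$ at the ends of $e$.

Subpaths of shortest paths are shortest. Hence *between its first and last visits to $\{U\le t\}$, a shortest path takes a time at most $2t$.* To exploit this, define for $t\ge1$
$$w_t(e):=\frac1\varepsilon\log\Big(1+\frac{\varepsilon\hat\xi(e)}{t+U_e}\Big).$$

**Lemma 4.1.** *For every $o$ and $t\ge1$, $\|w_t\|_p\le Ct^{-1/q}$.*

*Proof.* Arcs with $\hat\xi\le2\Lambda$ contribute at most $Ct^{-p}$ to $\|w_t\|_p^p$. As $w_t(e)=w_t(\bar e)$, it remains to treat the arcs with $\hat\xi(e)=\xi(e)>2\Lambda$. On these, $\xi^{p-1}\le Cm$. Put $y_e:=\varepsilon\xi(e)/(t+U_e)$. Since $\log^p(1+y)\le Cy^{p-1}\min(y,1)$, their contribution is at most
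$$C\sum_e\varepsilon^{d-1}m(e)\frac{\min(y_e,1)}{(t+U_e)^{p-1}}=C\int\sum_{e\subset\sigma}\frac{\min(y_e,1)}{(t+U_e)^{p-1}}\,dQ(\sigma).$$
Fix a shortest path $\sigma$ and $j\ge0$, and consider its arcs with $2^jt\le t+U_e<2^{j+1}t$. Each has an end in $\{U\le2^{j+1}t\}$. So all but at most two of them lie between the first and last visits to this set. Their values $\min(y_e,1)$ therefore sum to at most $2+2^{j+2}t/(2^jt)=6$. Summing over $j$ gives the bound $Ct^{1-p}$. □

**Lemma 4.2.** *One can choose $o$ so that $U\le C$ on at least half of the nodes.*

*Proof.* Choose $o$ and $R$, with $R$ as small as possible, such that $\{U\le R\}$ contains at least half of the nodes. We may assume $R\ge1$.

For a node $x$, let $u:=\log(R+U(x)+D(x,\cdot))$. Since $U(x)+D(x,\cdot)\ge U$, we have $|\nabla^\varepsilon u|\le w_R$. Lemma 2.2(a) gives
$$\log\Big(1+\frac{D(x,y)}{R+U(x)}\Big)\le C\big(Mw_R(x)+Mw_R(y)\big).$$
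By Lemma 4.1 and Chebyshev's inequality, $Mw_R\le CR^{-1/q}$ on at least three quarters of the nodes. One of these nodes, $x$, has $U(x)\le R$. All of them then lie within $D$-distance $2R(\exp(CR^{-1/q})-1)$ of $x$. By minimality this radius is at least $R$, which bounds $R$. □

We keep this root $o$. The function $\log(1+U/t)$ has discrete gradient at most $w_t$, and it is at most $C/t$ on half of the nodes. For $\beta$ as in Lemma 2.2(b) we obtain
$$\|\log(1+U/t)\|_\beta\le Ct^{-1/q},\qquad|\{U>t\}|\le Ct^{-\beta/q}.\tag{4.1}$$
The integral of $\xi m$ over the arcs with both ends in $\{U\le t\}$ is at most $2t$. By (2.2),
$$|\{m>K\}|\le C\big(t^{-\beta/q}+tK^{-q}\big)\qquad(t\ge1).$$
For $K\ge1$, balancing the two terms gives $CK^{-\alpha}$ with $1/\alpha=1/q+1/\beta$. If $p<d$, the choice $1/\beta=1/p-1/d$ gives $\alpha=d/(d-1)$. If $p\ge d$, then $\beta$ can be arbitrarily large. This proves part 1 of Theorem 3.3.

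### 4.2. Comparison with continuous curves

We restore the superscripts and set $c^\varepsilon:=c^\varepsilon_{\xi^\varepsilon}$, $w^\varepsilon:=w_1$, $V^\varepsilon:=\log(1+U)$ and
$$A_k^\varepsilon:=\{x\in\Omega_\varepsilon:V^\varepsilon(x)+MMw^\varepsilon(x)\le k\}.$$
By Lemma 4.1 and (4.1),
$$|\Omega_\varepsilon\setminus A^\varepsilon_k|\le Ck^{-p},\qquad c^\varepsilon\le2e^k\ \text{ on }A_k^\varepsilon\times A_k^\varepsilon.\tag{4.2}$$
For $n\ge1$, let $\eta_n^\varepsilon(e):=\min(\xi^\varepsilon(e),2n/\varepsilon)$ if $\log(1+U_e)<2n^2$, and $\eta^\varepsilon_n(e):=0$ otherwise. The definition of $w^\varepsilon$ gives
$$\eta^\varepsilon_n\le C_nw^\varepsilon,\qquad e^{-V^\varepsilon}\min(\xi^\varepsilon,K)\le2w^\varepsilon\quad\text{if }\varepsilon K\le1.\tag{4.3}$$

Fix $\alpha\in(1,\alpha_*)$. After extraction we may assume that:

- $m^\varepsilon\rightharpoonup\bar m$ in $L^\alpha$, and $m_i^\varepsilon$ generates a Young measure $(\nu_{x,i})_{x\in\Omega}$;
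- $w^\varepsilon\rightharpoonup\bar w$ and $\eta^\varepsilon_n\rightharpoonup\bar\eta_n$ in $L^p$, for every $n$;
- $V^\varepsilon\to V\in W^{1,p}(\Omega)$ in $L^p_{\rm loc}$.

Put $\bar\xi_i(x):=\int g_i(x,\cdot)\,d\nu_{x,i}$. This is the increasing limit, as $K\to\infty$, of the weak limits of $\min(\xi_i^\varepsilon,K)$. By (4.3) and the equi-integrability of $\eta_n^\varepsilon$,
$$\bar\eta_n\le\bar\xi\le2e^V\bar w.\tag{4.4}$$

We use Fuglede's theorem [11], applied to an extension of $V$ to $\mathbb R^d$. It provides a Borel representative of $V$ and a Borel $\rho_0\ge0$ in $L^p$ such that $V$ is absolutely continuous along every curve with $\int_\omega\rho_0<\infty$. We choose the other representatives so that (4.4) holds everywhere.

**Lemma 4.3.** *There is a Borel $\rho\ge0$ in $L^p$ such that every curve $\omega$ with $\int_\omega\rho<\infty$ satisfies $\int_\omega|\bar\xi|<\infty$ and has the following property. If $k$ is fixed and $x^\varepsilon,y^\varepsilon\in A^\varepsilon_k$ tend to $\omega(0),\omega(1)$ along some subsequence, then along it*
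$$\limsup c^\varepsilon(x^\varepsilon,y^\varepsilon)\le L_{\bar\xi}(\omega).$$

*Proof.* Let $\chi$ be a smooth probability density supported in the unit ball, and set
$$S_rf(x):=\int f(x+rX(x)+rz)\chi(z)\,dz\qquad(x\in\overline\Omega).$$
The operators $S_r$ are uniformly bounded on $L^p(\Omega)$ and converge strongly to the identity. Let $\zeta_n:=\bar\eta_n+\bar w/n$. Choose $r_j\to0$ such that
$$\rho_n:=|\zeta_n|+\sum_j|S_{r_j}\zeta_n-\zeta_n|\in L^p\quad\text{for all }n\ge1 .$$
Set $\rho:=|\bar w|+\sum_{n\ge0}2^{-n}\rho_n/(1+\|\rho_n\|_p)$. If $\int_\omega\rho<\infty$, then $V$ is bounded on $\omega$, and (4.4) gives $\int_\omega|\bar\xi|<\infty$.

Pass to a subsequence realizing the upper limit, and let
$$u^\varepsilon:=\min\big(c^\varepsilon(x^\varepsilon,\cdot),\,(2n-V^\varepsilon/n)_+\big).$$
For $n$ large in terms of $k$, (4.2) gives $u^\varepsilon(y^\varepsilon)-u^\varepsilon(x^\varepsilon)=c^\varepsilon(x^\varepsilon,y^\varepsilon)$.

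Along an arc $e$, the increase of $u^\varepsilon$ is at most $2n$, and at most $\varepsilon\max(\xi^\varepsilon(e),w^\varepsilon(e)/n)$. It is zero if $V^\varepsilon\ge2n^2$ at both ends. It is therefore at most $\varepsilon(\eta_n^\varepsilon+w^\varepsilon/n)(e)$. Applying this to $e$ and $\bar e$ gives $|\nabla^\varepsilon u^\varepsilon|\le C_nw^\varepsilon$. So a subsequence of $u^\varepsilon$ converges in $L^p_{\rm loc}$ to some $u\in W^{1,p}(\Omega)$, and $\nabla u\cdot v_i\le(\zeta_n)_i$ a.e. for all $i$. Since $v=\sum_i\Phi_i(v)v_i$, it follows that
$$\nabla S_ru\cdot v\le S_r\zeta_n\cdot\Phi(v)+Cr|S_r\zeta_n|\,|v|\quad\text{on }\overline\Omega,\ \text{for all }v\in\mathbb R^d .$$

For $\varepsilon\le r$, averaging Lemma 2.2(a) gives
$$|u^\varepsilon-S_ru^\varepsilon|\le C_nr\,MMw^\varepsilon\le C_nkr\quad\text{on }A^\varepsilon_k .$$
Hence
$$\lim c^\varepsilon(x^\varepsilon,y^\varepsilon)\le S_ru(\omega(1))-S_ru(\omega(0))+C_nkr\le L_{S_r\zeta_n}(\omega)+Cr\int_\omega|S_r\zeta_n|+C_nkr .$$
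Take $r=r_j\to0$. Because $\int_\omega\rho_n<\infty$, the right side tends to $L_{\zeta_n}(\omega)$, which is at most $L_{\bar\xi}(\omega)+\frac1n\int_\omega|\bar w|$. Let $n\to\infty$. □

### 4.3. Passing to the limit

We now prove part 2 of Theorem 3.3. Admissibility refers to the function $\rho$ of Lemma 4.3.

**Step 1: limits of paths.** Let $\sigma^\varepsilon$ have law $Q^\varepsilon$, and let $\ell^\varepsilon$ be its length. For each $k$ define:

- $a_k^\varepsilon\le b_k^\varepsilon$, the parameters of its first and last visits to $A^\varepsilon_k$ (both $0$ if there is no visit);
- $\theta^\varepsilon_k$, the measure on $[0,1]$ that records the travel time spent during $[a_k^\varepsilon,b_k^\varepsilon]$;
- $\delta_k^\varepsilon$, the total length of its arcs having an end outside $A_k^\varepsilon$.

By (4.2) and the $L^\alpha$ bound, $\theta_k^\varepsilon$ has mass at most $2e^k$, $\mathbb E\ell^\varepsilon\le C$ and $\mathbb E\delta^\varepsilon_k\le Ck^{-p(1-1/\alpha)}$. These variables are thus jointly tight. After extraction, Skorokhod's theorem lets us assume that they converge almost surely to $\sigma,\ell,a_k,b_k,\theta_k,\delta_k$. The convergence is uniform for curves and weak for measures.

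The law $Q$ of $\sigma$ belongs to $\mathcal Q(\gamma)$. The sequence $\delta_k$ is nonincreasing, so it tends to $0$ a.s. by Fatou's lemma. Outside $[a_k,b_k]$ the curve $\sigma$ has length at most $\delta_k$. Hence, almost surely,
$$\text{each inner arc of }\sigma\text{ is part of }\sigma_k:=\sigma|_{[a_k,b_k]}\text{ for large }k.\tag{4.5}$$

Let $m^\varepsilon_k\le m^\varepsilon$ be the flow of $\sigma^\varepsilon|_{[a_k^\varepsilon,b^\varepsilon_k]}$, and let $m_k\le m^Q$ be that of $\sigma_k$. We have $\int\xi^\varepsilon\cdot m_k^\varepsilon\le2e^k$, so $m_k^\varepsilon$ is bounded in $L^q$ by (2.1). We may assume $m^\varepsilon_k\rightharpoonup\bar m_k$ in $L^q$.

For continuous $\zeta\ge0$, $L_\zeta$ is lower semicontinuous along uniformly convergent equi-Lipschitz curves, since its integrand is convex in the velocity. Fatou's lemma gives $m^Q\le\bar m$ and $m_k\le\bar m_k$. In particular $m_k\in L^q$, so $\sigma_k$ is a.s. admissible.

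**Step 2: travel time along the limit path.** We claim that, almost surely, for every Borel $\varphi\ge0$,
$$\int\varphi(\sigma)\,d\theta_k\le L_{\varphi\bar\xi}(\sigma_k).\tag{4.6}$$
Both sides define finite measures, so we may take $\varphi\in C_c(\mathbb R^d)$. Fix a sample. If $\sigma^\varepsilon$ misses $A_k^\varepsilon$ infinitely often, then $\theta_k=0$ and $a_k=b_k$, and there is nothing to prove.

Otherwise fix $l\ge k$ and $N\ge1$. For $0\le j\le N$, let $s_j^\varepsilon$ be the last parameter not exceeding $a_k^\varepsilon+\frac jN(b_k^\varepsilon-a_k^\varepsilon)$ at which $\sigma^\varepsilon$ is in $A_l^\varepsilon$. These parameters cut $\sigma^\varepsilon|_{[a_k^\varepsilon,b_k^\varepsilon]}$ into $N$ shortest paths with ends in $A^\varepsilon_l$, each of length at most $\ell^\varepsilon/N+\delta_l^\varepsilon+\varepsilon$.

Along a subsequence, $s_j^\varepsilon\to s_j$. By Lemma 4.3, the upper limit of the travel time of the $j$-th piece is at most $L_{\bar\xi}(\sigma|_{[s_j,s_{j+1}]})$. Replacing $\varphi$ by its minimum on each piece, we get
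$$\int\varphi(\sigma)\,d\theta_k\le L_{\varphi\bar\xi}(\sigma_k)+2e^k\sup_{|z-z'|\le\ell/N+\delta_l}|\varphi(z)-\varphi(z')| .$$
Letting $N,l\to\infty$ proves (4.6).

**Step 3: strong convergence.** By dominated convergence, $\xi^\varepsilon\cdot m_k^\varepsilon\,dx$ converges weakly star to $\tau_k:=\mathbb E[\sigma_\#\theta_k]$. By (4.6), $\tau_k\le\bar\xi\cdot m^Q\,dx$ on Borel sets.

Let $h_K$ be the weak limit of $\sum_i\min(\xi_i^\varepsilon m_i^\varepsilon,K)$. We have $m^\varepsilon_k=m^\varepsilon$ on arcs with both ends in $A_k^\varepsilon$. So, by (4.2), the positive part of $h_K\,dx-\tau_k$ has mass at most $CKk^{-p}$. Letting $k\to\infty$ gives $h_K\le\bar\xi\cdot m^Q$. Letting $K\to\infty$, we find for a.e. $x$
$$\sum_i\int g_i(x,z)\,z\,d\nu_{x,i}(z)\le\bar\xi\cdot m^Q\le\bar\xi\cdot\bar m<\infty.\tag{4.7}$$
The first member minus the third equals
$$\frac12\sum_i\iint\big(g_i(x,z)-g_i(x,z')\big)(z-z')\,d\nu_{x,i}(z)\,d\nu_{x,i}(z').$$
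By strict monotonicity, each $\nu_{x,i}$ is a Dirac mass and (4.7) consists of equalities. Hence $m^\varepsilon\to\bar m$ in measure, and so in every $L^\alpha$ with $\alpha<\alpha_*$. Also $\xi^\varepsilon\to\bar\xi=g(\cdot,\bar m)$ in measure. Finally $\bar\xi\cdot(\bar m-m^Q)=0$, and $\bar\xi_i>0$ wherever $\bar m_i>0$. Thus $m^Q=\bar m$.

**Step 4: the equilibrium condition.** For every $K$,
$$\mathbb E\,\theta_k([0,1])=\lim\int\xi^\varepsilon\cdot m_k^\varepsilon\ge\int\min(\bar\xi,K)\cdot\bar m_k\ge\int\min(\bar\xi,K)\cdot m_k .$$
So $\mathbb E\,\theta_k([0,1])\ge\mathbb EL_{\bar\xi}(\sigma_k)$. Together with (4.6), this gives, almost surely,
$$L_{\bar\xi}(\sigma_k)=\theta_k([0,1])=\lim c^\varepsilon\big(\sigma^\varepsilon(a^\varepsilon_k),\sigma^\varepsilon(b_k^\varepsilon)\big).$$
By Lemma 4.3, $\sigma_k$ minimizes $L_{\bar\xi}$ among admissible curves with its endpoints. Its subarcs inherit this property by concatenation. In view of (4.5), $Q$ satisfies Definition 3.1. □

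## 5. Optimality of continuous Wardrop equilibria

**Proposition 5.1.** *Assume (2.1), (3.2) and $p>d-1$. Let $Q\in\mathcal Q(\gamma)$ be a continuous Wardrop equilibrium, with flow $m$ and metric $\xi$. Then $m\in L^q$, $\xi\in L^p$ and*
$$I_1(\xi)=\int\xi\cdot m,\qquad\int G(m)=\mathcal B(g)=-J(\xi)=-\min J.\tag{5.1}$$

*Proof.* **Step 1: metric balls.** Let now $D(x,y)$ be the infimum of $\int_\omega|\xi|$ over admissible curves from $x$ to $y$. It is symmetric and satisfies the triangle inequality.

For $f\ge0$ in $L^p$ we have $\int\mathcal Rf\,d\mu\le\|f\|_p\|\mathcal R\mu\|_q$. So the set $\{\mathcal R\rho<\infty\}$ has full $\mu$-measure, as well as full Lebesgue measure. By Lemma 2.1, any two of its points are joined by an admissible curve. Fix $o$ in this set and let $U:=D(o,\cdot)$. Then $U$ is finite on the whole set.

The sets $B_t:=\{U<t\}$ are projections of Borel sets of curves, hence universally measurable. Put $f_t:=|\xi|\mathbf 1_{B_t}$ and $U_t:=\min(U,t)$. Along an admissible curve $\omega$, $U$ is either identically infinite, or absolutely continuous with slope at most $|\xi|$. Therefore
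$$|U_t(\omega(1))-U_t(\omega(0))|\le\int_\omega f_t.\tag{5.2}$$
For $Q$-a.e. $\sigma$, an inner arc with both ends in $B_t$ has $L_\xi\le2t$. Inner arcs exhaust the length of $\sigma$, so
$$L_{\xi\mathbf 1_{B_t}}(\sigma)\le2t.\tag{5.3}$$
Integrating and using (2.2), we get $f_t\in L^p$.

**Step 2: small spheres.** Let $\Sigma_r(x):=\overline\Omega\cap\partial B(x,r)$. We claim that for $\mu$-a.e. $x$ there are radii $r_j\to0$ with
$$\sup_{z\in\Sigma_{r_j}(x)}D(x,z)\to0.\tag{5.4}$$

First, for every $h\ge0$ in $L^p$,
$$\lim_{r\to0}r^{p-d}\int_{B(x,r)}h^p=0\quad\text{for $\mu$-a.e. }x.\tag{5.5}$$
This is clear if $p\ge d$. If $p<d$, let $N\subset\overline\Omega$ be the set where the upper limit exceeds $\kappa>0$. By Vitali's lemma there are disjoint balls $B(x_j,r_j)$, centred in $N$, whose fivefold enlargements cover $N$, with $r_j<\delta$ and $\kappa r_j^{d-p}<\int_{B(x_j,r_j)}h^p$. Their total volume is $O(\delta^p)$, so $\sum_jr_j^{d-p}\to0$ as $\delta\to0$. Thus $\psi:=\sum_jr_j^{-1}\mathbf 1_{\Omega\cap B(x_j,r_j)}$ tends to $0$ in $L^p$, while $\mathcal R\psi\ge c>0$ on $N$. By (3.2), $\mu(N)=0$.

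Next, for small $r$, the rescaled set $r^{-1}\Sigma_r(x)$ is either a sphere or uniformly bi-Lipschitz to a closed ball of $\mathbb R^{d-1}$. Any two points of $\Sigma_r(x)$ are then joined by a curve $\omega\subset\Sigma_r(x)$ with
$$\int_\omega h\le C\Big(r^{p-d+1}\int_{\Sigma_r(x)}h^p\Big)^{1/p}.\tag{5.6}$$
For $d=2$, take a circular arc. For $d\ge3$, use Lemma 2.1 in dimension $d-1$ (on hemispheres, in the case of a sphere) and Hölder's inequality. The kernel $|z|^{2-d}$ is in $L^q_{\rm loc}(\mathbb R^{d-1})$ because $p>d-1$. This is our only use of that assumption.

Now let $x$ satisfy $\mathcal R\rho(x)<\infty$, and (5.5) for all $h=\rho+f_t$ with $t\in\mathbb N$. Fix an integer $t>U(x)+2$. By (5.5) and polar coordinates, the right side of (5.6) tends to $0$ along some $r_j\to0$. A nonconstant admissible curve issued from $x$ first meets $\Sigma_{r_j}(x)$ at a point $z_j$, and $D(x,z_j)\to0$.

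The curves given by (5.6), from $z_j$ to the other points of $\Sigma_{r_j}(x)$, are admissible. By (5.2) they stay in $B_t$ for large $j$, and there $f_t=|\xi|$. This proves (5.4).

**Step 3: whole paths are shortest.** For $Q$-a.e. $\sigma$, both endpoints $x,y$ satisfy (5.4). Suppose $\sigma$ is nonconstant. Consider its inner arc from its first point $x_j$ on the $j$-th sphere around $x$ to its last point $y_j$ on the $j$-th sphere around $y$. For every admissible $\omega$ from $x$ to $y$, this arc satisfies
$$L_\xi\le D(x_j,x)+L_\xi(\omega)+D(y,y_j).$$
Letting $j\to\infty$ gives
$$L_\xi(\sigma)\le L_\xi(\omega).\tag{5.7}$$
This is trivial for constant $\sigma$. In particular $L_\xi(\sigma)\le U(x)+U(y)$.

**Step 4: finite energy.** With (5.3), we obtain $L_{\xi\mathbf 1_{B_t}}(\sigma)\le2U_t(x)+2U_t(y)$. By (2.2),
$$\|f_t\|_p^p\le C+C\int U_t\,d\mu .$$
Choose $t_0$ with $|B_{t_0}|\ge|\Omega|/2$. By (5.2) and Lemma 2.1,
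$$U_t(x)\le t_0+C\mathcal Rf_t(x)+C\mathcal Rf_t(z)$$
for $\mu$-a.e. $x$ and a.e. $z\in B_{t_0}$. Averaging in $z$ and integrating in $x$ yields
$$\|f_t\|_p^p\le C(1+t_0)+C(1+\|\mathcal R\mu\|_q)\|f_t\|_p .$$
Since $\|f_t\|_p$ is finite, it is bounded independently of $t$. Hence $\xi\in L^p$, and $m\in L^q$ by (2.1).

Every $Q'\in\mathcal Q^q(\gamma)$ is carried by admissible curves. Disintegrating $Q$ and $Q'$ over $\gamma$, we deduce from (5.7) that $\int\xi\cdot m\le\int\xi\cdot m^{Q'}$. So $I_1(\xi)=\int\xi\cdot m$, and $J(\xi)=-\int G(m)\le-\mathcal B(g)$. Young's inequality gives $J\ge-\mathcal B(g)$, and (5.1) follows. □

*Proof of Corollary 3.4.* By Theorem 3.3 and Proposition 5.1, every sequence of discrete equilibria has a subsequence converging to a minimizer. The set of flows of $\mathcal Q^q(\gamma)$ is convex and $G$ is strictly convex. So the optimal flow is unique, and the whole family converges. □

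Taking $g_i=m^{q-1}$ shows in particular that $\mathcal Q^q(\gamma)\neq\emptyset$ under the assumptions of Theorem 3.2.

## 6. Proof of the Γ-convergence result

We work under the assumptions of Theorem 3.2, so $g$ need not be strictly increasing.

### 6.1. Perturbed congestion functions

Let $\mathcal P$ be the set of continuous $\tilde g\ge0$, strictly increasing in $m$, such that $\tilde g-g$ is bounded. They satisfy (2.1) with other constants, so Corollary 3.4 applies to them. We mark the associated objects and equilibria with a tilde.

If $|\tilde g-g|\le B$, then $|\tilde G-G|\le Bm$. Hence $H(\xi-B)\le\tilde H(\xi)\le H(\xi+B)$, and $|\tilde H-H|\le C(1+\xi^{p-1})$. Since $(\tilde\xi^\varepsilon)^{p-1}\le C(1+\tilde m^\varepsilon)$ and $\tilde m^\varepsilon\to\tilde m$ in $L^1$, we have
$$\int_\varepsilon(\tilde G-G)(\tilde m^\varepsilon)\to\int(\tilde G-G)(\tilde m),\qquad\int_\varepsilon(H-\tilde H)(\tilde\xi^\varepsilon)\to\int(H-\tilde H)(\tilde\xi).\tag{6.1}$$

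**Lemma 6.1.** *For $\tilde g\in\mathcal P$, $\mathcal B^\varepsilon(\tilde g)-\mathcal B^\varepsilon(g)\to\mathcal B(\tilde g)-\mathcal B(g)$. Moreover $\min J=-\mathcal B(g)$.*

*Proof.* Let $g_t:=(1-t)g+t\tilde g$. For $0<t\le1$ it lies in $\mathcal P$; call its equilibrium flows $m_t^\varepsilon$ and $m_t$. The function $t\mapsto\mathcal B^\varepsilon(g_t)$ is finite and is an infimum of affine functions. So it is concave and continuous on $[0,1]$. A supergradient at $t$ is $\int_\varepsilon(\tilde G-G)(m_t^\varepsilon)$, whence
$$\mathcal B^\varepsilon(\tilde g)-\mathcal B^\varepsilon(g)=\int_0^1\int_\varepsilon(\tilde G-G)(m^\varepsilon_t)\,dt .$$
The same formula holds for $\mathcal B$, with $m_t$. The inner integrals converge by Corollary 3.4 and are uniformly bounded by part 1 of Theorem 3.3. Dominated convergence gives the first claim.

For the second, take $\tilde g=g+\delta m/(1+m)$ with $0<\delta\le1$. By (5.1) and the uniform $L^1$ bound on $\tilde m$,
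$$J(\tilde\xi)=-\mathcal B(\tilde g)+\int(H-\tilde H)(\tilde\xi)\le-\mathcal B(g)+C\delta .$$
As $J\ge-\mathcal B(g)$, we get $\inf J=-\mathcal B(g)$. On $L^p_+$, $J$ is a supremum of continuous, convex and coercive functionals, so the infimum is attained. □

**Lemma 6.2.** *For every $\zeta\in L^p_+$ there is a sequence in $\mathcal P$ whose continuous equilibria satisfy*
$$\tilde\xi_n\to\zeta\ \text{in }L^p,\qquad\limsup_n\int\zeta\cdot\tilde m_n\le I_1(\zeta),\qquad\limsup_nJ(\tilde\xi_n)\le J(\zeta).$$

*Proof.* Fix $\delta\in(0,\lambda]$. Let $e_\delta$ be the infimum, over the flows of $\mathcal Q^q(\gamma)$, of
$$E_\delta(m):=\int\zeta\cdot m+\frac\delta q\sum_i\int m_i^q .$$
Then $e_\delta\downarrow I_1(\zeta)$ as $\delta\downarrow0$. Choose continuous $\zeta_n\ge0$ on $\overline\Omega$ with $\zeta_n\to\zeta$ in $L^p$, and define componentwise
$$\tilde g_n(x,m):=\max\Big(\zeta_n(x)+\delta m^{q-1},\ g(x,m)+\frac m{1+m}-n\Big).$$
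Since $\delta m^{q-1}\le g+\Lambda$, we have $\tilde g_n\in\mathcal P$. Moreover
$$0\le\tilde g_n-\zeta_n-\delta m^{q-1}\le(g+1-n)_+.\tag{6.2}$$

Testing with any fixed flow, the upper bound in (6.2) gives $\limsup_n\mathcal B(\tilde g_n)\le e_\delta$. The lower bound then shows that $\tilde m_n$ is bounded in $L^q$ and is a minimizing sequence for $E_\delta$. The set of flows is convex and $L^q$ is uniformly convex, so $\tilde m_n$ converges in $L^q$ to some $m_\delta$. This limit satisfies
$$I_1(\zeta)\le\int\zeta\cdot m_\delta\le E_\delta(m_\delta)=e_\delta .$$
By (6.2), $\tilde\xi_n\to\xi_\delta:=\zeta+\delta m_\delta^{q-1}$ in $L^p$. By (5.1),
$$J(\tilde\xi_n)=\int H(\tilde\xi_n)-\int\tilde\xi_n\cdot\tilde m_n\to\int H(\xi_\delta)-\int\xi_\delta\cdot m_\delta\le\int H(\xi_\delta)-I_1(\zeta).$$
Finally $\|\xi_\delta-\zeta\|_p^p\le C\delta^{p-1}e_\delta\to0$ as $\delta\to0$. A diagonal choice of $\delta$ and $n$ concludes the proof. □

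### 6.2. Γ-liminf inequality

Let $\zeta^\varepsilon\to\zeta$ in measure or weakly in $L^p$, and let $\tilde g\in\mathcal P$. By (2.3),
$$J^\varepsilon(\zeta^\varepsilon)+\mathcal B^\varepsilon(g)\ge\int_\varepsilon\big(H(\zeta^\varepsilon)+G(\tilde m^\varepsilon)-\zeta^\varepsilon\tilde m^\varepsilon\big)-\Big[\int_\varepsilon G(\tilde m^\varepsilon)-\mathcal B^\varepsilon(g)\Big].$$
The bracket equals $\mathcal B^\varepsilon(\tilde g)-\mathcal B^\varepsilon(g)-\int_\varepsilon(\tilde G-G)(\tilde m^\varepsilon)$. By Lemma 6.1 and (6.1), it tends to $\int G(\tilde m)-\mathcal B(g)$.

The first integrand is nonnegative, continuous, and convex in $\zeta^\varepsilon$. If $\zeta^\varepsilon$ converges in measure, its integral is lower semicontinuous by Fatou's lemma. If $\zeta^\varepsilon$ converges weakly, we use Ioffe's theorem [15]: such an integral is lower semicontinuous when the convex variable converges weakly in $L^1$ and the others converge in measure. In both cases
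$$\liminf\big(J^\varepsilon(\zeta^\varepsilon)+\mathcal B^\varepsilon(g)\big)\ge\int\big(H(\zeta)-\zeta\tilde m\big)+\mathcal B(g).$$
If $\zeta\notin L^p$, the right side is $+\infty$ because $\tilde m\in L^q$. Otherwise, the sequence of Lemma 6.2 yields the lower bound $J(\zeta)+\mathcal B(g)=J(\zeta)-\min J$.

### 6.3. Γ-limsup inequality

For $\tilde g\in\mathcal P$ we have $\tilde\xi^\varepsilon\to\tilde\xi$ in measure, and
$$J^\varepsilon(\tilde\xi^\varepsilon)-\min J^\varepsilon=\int_\varepsilon(H-\tilde H)(\tilde\xi^\varepsilon)-\mathcal B^\varepsilon(\tilde g)+\mathcal B^\varepsilon(g).$$
By (6.1), Lemma 6.1 and (5.1), this converges to
$$\int(H-\tilde H)(\tilde\xi)-\mathcal B(\tilde g)+\mathcal B(g)=J(\tilde\xi)-\min J .$$
So each metric $\tilde\xi_n$ of Lemma 6.2 has a recovery family. Convergence in measure is metrizable, and a diagonal argument gives a recovery family for every $\zeta\in L^p_+$. This completes the proof of Theorem 3.2. □
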